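\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\IntSet}[2]{[{#1}\,.\,.\,{#2}]}

\title{Simpler Differentially Private Top-$k$ Selection:\\
The Pruned Joint Mechanism by a Counting Sort and a Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In differentially private top-$k$ selection, one must list $k$ out of $d$ items
whose scores are nearly the highest. Wu and Zhang (NeurIPS '24) showed that the
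joint exponential mechanism, with its loss truncated at its error bound $\tau$,
can be sampled in $O(d+k\tau)$ time and space. Their proof partitions the
outputs into $k(\tau+1)$ classes of two kinds, then counts and samples each kind.

We give a simpler proof of the same theorem that uses no partition. The output
distribution is a mixture of uniform distributions on $\tau+1$ nested sets. One
counting sort supplies the sizes of all these sets, and $k$ random swaps in the
sorted array sample from any of them.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many summaries of data are ranked lists, such as the most purchased products or
the most read articles. When the underlying votes are sensitive, the list should
be \emph{differentially private}~\cite{DMNS06}: its distribution should depend
only weakly on any one person.

Gillenwater, Joseph, Mu\~noz Medina and Ribero~\cite{GJMR22} introduced the
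\textsc{Joint} mechanism, which chooses a whole list of $k$ out of $d$ items with
one call to the exponential mechanism. They implemented it in $\tilde O(dk)$ time.
Wu and Zhang~\cite{WZ24} truncated its loss at the error bound $\tau$. Their
algorithm, \textsc{FastJoint}, keeps the privacy and accuracy guarantees and uses
$O(d+k\tau)$ time and space.

In both papers privacy and accuracy take a few lines, and the work lies in the
sampler. Both classify a list by its exact loss and by a position that attains
this loss. That position, the earlier ones and the later ones obey three different
constraints, which must be tracked through the counting and the sampling.
Truncation adds a second family of classes.

\begin{quote}
\emph{Research Question: Can the truncated mechanism be sampled in $O(d+k\tau)$
time without determining where, or whether, a given loss is attained?}
\end{quote}

\paragraph{Our Contributions.}
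It can, and this gives a short proof of the main theorem of~\cite{WZ24}, with the
same output distribution and the same bounds. There are two changes.
\begin{itemize}
\item We draw an \emph{upper bound} on the loss instead of the loss itself.
All positions then obey the same kind of constraint. One product counts the
admissible lists and one shuffle samples them, with or without truncation.
\item We shorten every gap in the scores to at most $\tau$. The items then
have keys between $0$ and $k\tau$, so a counting sort provides all the data
that the sampler needs.
\end{itemize}
No lemma of~\cite{GJMR22} or~\cite{WZ24} is assumed. The individual tools are
classical; in particular, mixtures over nested sets were used for other
exponential mechanisms in~\cite{HT10,KSS20}. The contribution is the shorter
proof, and we make no experimental claims.

\paragraph{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:prelim} fix notation and recall standard
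facts. Section~\ref{sec:algorithm} contains the entire proof.
Section~\ref{sec:related} compares it with earlier work and credits its ingredients.

\section{Problem Description}
\label{sec:problem}

The items are $[d]=\{1,\dots,d\}$, and every person votes for some subset of them.
The input is the \emph{histogram} $h\in\N^d$, where the \emph{score} $h[i]$ counts
the votes for item $i$. We write $h_{(1)}\ge\dots\ge h_{(d)}$ for the sorted scores.
Given $k\in[d]$, the output lies in the set $\cP$ of sequences
$s=(s[1],\dots,s[k])$ of distinct items, so $|\cP|=\binom dk k!$.
We assume $d\ge2$, since otherwise there is only one output.
The notation $\IntSet{x}{y}$ stands for the integers from $x$ to $y$.

\emph{Privacy Guarantee.}
Two histograms are \emph{neighbors} if one arises from the other by adding one
person's votes, that is, a vector in $\{0,1\}^d$.

\begin{definition}[\cite{DMNS06}]
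For $\eps>0$, a randomized algorithm $\cM:\N^d\to\cP$ is \emph{$\eps$-DP} if
$\Pr[\cM(h)\in S]\le e^{\eps}\Pr[\cM(h')\in S]$ for all neighbors $h,h'$ and all
$S\subseteq\cP$.
\end{definition}

\emph{Cost Model.}
We use the unit-cost RAM. Integer arithmetic (including shifts), real arithmetic
(including $\exp$ and $\ln$) and uniform random draws are exact and take constant
time. Space is the number of memory cells used.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Exponential Mechanism}

The \emph{sensitivity} of a loss function $L:\N^d\times\cP\to\mathbb R$ is the
supremum of $|L(h,s)-L(h',s)|$ over neighbors $h,h'$ and outputs $s$.

\begin{fact}[\cite{MT07}]
\label{fact:em}
If $L$ has sensitivity $\Delta\in(0,\infty)$, then returning $s$ with probability
proportional to $\exp(-\eps L(h,s)/(2\Delta))$ is $\eps$-DP.
\end{fact}

A weighted choice needs only the logarithms of the weights.

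\begin{fact}[Gumbel-max rule~\cite{Yel77}]
\label{fact:gumbel}
Let $v_0,\dots,v_m>0$, and let $U_0,\dots,U_m$ be independent and uniform on
$(0,1)$. Then $r$ maximizes $\ln v_r-\ln\ln(1/U_r)$ with probability proportional
to $v_r$.
\end{fact}

\subsection{Joint Mechanism}

\textsc{Joint}~\cite{GJMR22} is the exponential mechanism for the loss
\[
  \cE(h,s)\doteq\max_{j\in[k]}\bigl(h_{(j)}-h[s[j]]\bigr).
\]
This is an integer, and the term $j=1$ shows that it is nonnegative. It vanishes
on a \emph{true top-$k$ sequence}, meaning one with $h[s[j]]=h_{(j)}$ for all $j$.
Such a sequence is found by selecting and then sorting.

\begin{fact}[Selection and Sorting]
\label{fact:sort}
The $k$ largest of $d$ numbers can be selected in $O(d)$ time~\cite{BFPRT73}.
Any $k$ integers can be sorted in $O(k\log k)$ time by comparisons, and in $O(k)$
time on a unit-cost RAM with addition, subtraction and shifts~\cite{KR84}.
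\end{fact}

The last bound is needed only in the extreme regime $\eps\gg k$.

\section{Algorithm}
\label{sec:algorithm}

We prove the main theorem of Wu and Zhang.

\begin{theorem}[{\cite[Theorem 4.1]{WZ24}}]
\label{thm:main}
For $\eps>0$ and $\beta\in(0,1)$, put
\[
  \tau\doteq\Bigl\lceil\frac2\eps\ln\frac{\binom dk k!}{\beta}\Bigr\rceil,
  \qquad
  \cE_\cA(h,s)\doteq\min\bigl(\cE(h,s),\tau\bigr),
\]
and let $\Delta_\cA$ be the sensitivity of $\cE_\cA$. Let $\cA(h)$ equal $s\in\cP$
with probability proportional to $\exp(-\eps\,\cE_\cA(h,s)/(2\Delta_\cA))$. Then
\begin{enumerate}
\item[(a)] $\cA$ is $\eps$-DP;
\item[(b)] $\Pr[\cE(h,\cA(h))\ge\tau]\le\beta$ for every histogram $h$;
\item[(c)] $\cA(h)$ can be sampled in $O(d+k\tau)$ time and space.
\end{enumerate}
\end{theorem}

\emph{Simplification.}
If $1/\beta\le d^{O(k)}$, the bound in (c) is $O(d+k^2\ln(d)/\eps)$.

\medskip
\emph{Road map.}
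Parts (a) and (b) follow by the usual arguments, as in~\cite{GJMR22,WZ24}, and we
include them first. For (c), Section~\ref{sec:framework} reduces the mechanism to a
shuffle, Section~\ref{sec:gaps} builds the array to be shuffled, and
Section~\ref{sec:impl} adds up the costs. We write $q\doteq e^{-\eps/2}$ and omit
the argument $h$ when it is fixed. Note that $\tau\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Adding a person raises each $h[i]$, and hence each $h_{(j)}$, by $0$ or $1$.
So every difference $h_{(j)}-h[i]$ moves by at most $1$, and so does $\cE_\cA$.
If $s[1]=2$, then $\cE_\cA$ is $0$ at $h=(0,\dots,0)$ and $1$ at $h=(1,0,\dots,0)$.
Thus $\Delta_\cA=1$, and Fact~\ref{fact:em} gives (a).

The weight of $s$ is therefore $q^{\cE_\cA(s)}$. A true top-$k$ sequence has
weight $1$, while the sequences with $\cE(s)\ge\tau$ have total weight at most
$|\cP|\,q^\tau\le\beta$. This gives (b).
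\end{proof}

\subsection{Sampling Framework}
\label{sec:framework}

\paragraph{Mixing.}
For $r\in\IntSet0\tau$, define
\[
  B_r\doteq\{s\in\cP:\cE_\cA(s)\le r\},
  \qquad
  w_r\doteq
  \begin{cases}
    q^r-q^{r+1}, & r<\tau,\\
    q^\tau, & r=\tau.
  \end{cases}
\]

\begin{lemma}
\label{lem:mix}
Draw $R\in\IntSet0\tau$ with $\Pr[R=r]\propto w_r|B_r|$, and then draw a uniform
element of $B_R$. The result is distributed as $\cA(h)$.
\end{lemma}

\begin{proof}
The probability of obtaining $s$ is proportional to
\[
  \sum_{r:\,s\in B_r} w_r|B_r|\cdot\frac1{|B_r|}
  =\sum_{r=\cE_\cA(s)}^{\tau}w_r
  =q^{\cE_\cA(s)}. \qedhere
\]
\end{proof}

\paragraph{Shuffling.}
A sequence $s\in\cP$ belongs to $B_r$ exactly when, for every $j\in[k]$, its entry
$s[j]$ belongs to
\[
  D_{r,j}\doteq\bigl\{i\in[d]:\min(h_{(j)}-h[i],\tau)\le r\bigr\}.
\]
Let $C_{r,j}\doteq|D_{r,j}|$. Since $h_{(j)}$ is nonincreasing in $j$, we have
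$D_{r,1}\subseteq\dots\subseteq D_{r,k}$. Since at least $j$ items have score at
least $h_{(j)}$, we have $C_{r,j}\ge j$.

\begin{lemma}
\label{lem:shuffle}
For each $r\in\IntSet0\tau$,
\begin{equation}
\label{eq:size}
  |B_r|=\prod_{j=1}^k\,(C_{r,j}-j+1).
\end{equation}
Suppose an array $a$ lists the items so that each of $D_{r,1},\dots,D_{r,k}$ forms
a prefix. For $j=1,\dots,k$ in turn, swap $a[j]$ with a uniformly chosen entry of
$a\IntSet{j}{C_{r,j}}$. Then $a\IntSet1k$ is uniform on $B_r$.
\end{lemma}

\begin{proof}
Build $s\in B_r$ from left to right. The first $j-1$ entries all lie in $D_{r,j}$,
so there are always $C_{r,j}-j+1$ choices for $s[j]$. This proves~\eqref{eq:size},
and it shows that uniform choices give a uniform element of $B_r$.

The swaps make exactly these choices. Those before round $j$ stay inside
$a\IntSet{1}{C_{r,j}}$, so this prefix still holds $D_{r,j}$. Its first $j-1$ cells
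hold the items already chosen, so $a\IntSet{j}{C_{r,j}}$ holds the choices
for $s[j]$.
\end{proof}

\subsection{Shortening the Gaps}
\label{sec:gaps}

It remains to find the array $a$ and the numbers $C_{r,j}$. A counting sort of the
scores would give both, but the scores may range too widely. We therefore shorten
the long gaps first.

Relabel the items so that $(1,\dots,k)$ is a true top-$k$ sequence; the other items
may come in any order. Give each item $i\ge2$ the \emph{parent}
$p(i)\doteq\min(i-1,k)$, and call $h[p(i)]-h[i]\ge0$ its \emph{gap}.
Define \emph{keys} by
\begin{equation}
\label{eq:keys}
  g[1]\doteq0,\qquad
  g[i]\doteq g[p(i)]+\min\bigl(h[p(i)]-h[i],\,\tau\bigr)
  \quad\text{for } i=2,\dots,d.
\end{equation}
Following parents leads from any item to item $1$ in at most $k$ steps, so all keys
lie in $\IntSet0{k\tau}$. Likewise $g[j]\le(k-1)\tau$ for $j\in[k]$.

\begin{lemma}
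\label{lem:keys}
If $0\le r<\tau$ and $j\in[k]$, then $D_{r,j}=\{i\in[d]:g[i]\le g[j]+r\}$.
\end{lemma}

\begin{proof}
We must show that $h[j]-h[i]\le r$ if and only if $g[i]-g[j]\le r$. If $i\le j$,
both differences are at most $0$. If $i>j$, following parents leads from $i$
to $j$. The first difference is the sum of the gaps on this path, and the second is
the sum of the same gaps, each capped at $\tau$. So the two differences are either
equal or both at least $\tau>r$.
\end{proof}

\subsection{Implementation}
\label{sec:impl}

Algorithm~\ref{alg:main} is the complete sampler.

\begin{algorithm}[ht]
\caption{Sampling $\cA(h)$}
\label{alg:main}
\begin{algorithmic}[1]
\State Relabel the items so that $(1,\dots,k)$ is a true top-$k$ sequence
  \label{line:top}
\State Compute the keys $g$ by~\eqref{eq:keys} \label{line:keys}
\State Counting-sort the items by increasing key into an array $a$, keeping the
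  table of cumulative counts $F[t]=|\{i:g[i]\le t\}|$ for $t\in\IntSet0{k\tau}$
  \label{line:sort}
\State For $j\in[k]$, set $C_{r,j}\gets F[g[j]+r]$ for $0\le r<\tau$, and
  $C_{\tau,j}\gets d$ \label{line:counts}
\State Draw $R\in\IntSet0\tau$ with
  $\Pr[R=r]\propto w_r\prod_{j=1}^k(C_{r,j}-j+1)$ \label{line:radius}
\State For $j=1,\dots,k$, swap $a[j]$ with a uniformly chosen entry of
  $a\IntSet{j}{C_{R,j}}$ \label{line:shuffle}
\State \Return $a\IntSet1k$, in the original labels
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Lemma~\ref{lem:keys}, and because $D_{\tau,j}=[d]$, every $D_{r,j}$ is a prefix
of the sorted array, with the length given in line~\ref{line:counts}. By
Lemmas~\ref{lem:mix} and~\ref{lem:shuffle}, the output is distributed as $\cA(h)$.

Line~\ref{line:top} selects and sorts the $k$ largest of the integers
$d\cdot h[i]+i-1$, which takes $O(d)$ time by Fact~\ref{fact:sort}.
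Lines~\ref{line:keys}--\ref{line:counts} take $O(d+k\tau)$ time.
In line~\ref{line:radius}, the logarithm of each of the $\tau+1$ weights is a sum of
$k+1$ terms, so Fact~\ref{fact:gumbel} draws $R$ in $O(k\tau)$ time.
Line~\ref{line:shuffle} takes $O(k)$ time. The worst-case time, and hence the
space, is $O(d+k\tau)$.
\end{proof}

\emph{Remark (ordering the top $k$).}
Since $k\tau\ge(2k/\eps)\ln k!$, a comparison sort in line~\ref{line:top} already
meets the bound whenever $\eps=O(k)$, in particular for every constant $\eps$.
For unrestricted $\eps$, linear-time integer sorting is forced by the statement
itself. Indeed, if $k=d$, $\beta=1/2$ and $\eps\ge2\ln(2\cdot d!)$, then $\tau=1$,
and $\cA$ sorts the scores in $O(d)$ time with probability at least $1/2$.
The analysis in~\cite{WZ24} uses $h_{(1)},\dots,h_{(k)}$ without charging for
putting them in order.

\section{Related Work}
\label{sec:related}

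\paragraph{Comparison with \textsc{FastJoint}.}
The proof of Wu and Zhang~\cite{WZ24} is the only earlier proof of
Theorem~\ref{thm:main} that we know. The truncated loss, the choice of $\tau$, the
accuracy argument and the counts $C_{r,j}$ are theirs. They partition $\cP$ by the
truncated loss and by the first position attaining it. The table shows what
replaces each step of their sampler; section numbers refer to their arXiv version.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.53\textwidth}|p{0.37\textwidth}|}
\hline
Wu and Zhang & This paper\\
\hline
$k(\tau+1)$ disjoint classes of two kinds (\S4.1, \S4.2)
  & $\tau+1$ nested sets\\
A three-part counting formula for each kind, proved separately (\S4.1, App.~A)
  & The single product~\eqref{eq:size}\\
Prefix and suffix sums, to evaluate each class size in amortized constant time
  (App.~B.1)
  & Not needed: direct evaluation is fast enough\\
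A hash map and recurrences for $C_{r,j}$ (App.~B.1)
  & The lookup $F[g[j]+r]$\\
A sequence sampler with four cases, using sorted score buckets and a growing array
  (App.~B.2)
  & Line~\ref{line:shuffle} of Algorithm~\ref{alg:main}\\
\hline
\end{tabular}
\end{center}

\paragraph{Comparison with \textsc{Joint}.}
Gillenwater et al.~\cite{GJMR22} use $dk$ disjoint classes, indexed by a position
and the item placed there, and they break ties by perturbing the losses. Their
sampler takes $O(dk\log k+d\log d)$ time. Our sensitivity bound follows the argument
of their Lemma~3.1.

\paragraph{Nested Level Sets.}
Writing a distribution as a mixture of uniform distributions on its level sets is a
standard device, which also underlies slice sampling~\cite{Nea03}. In differential
privacy, Hardt and Talwar~\cite[Remark~4.2]{HT10} use it for the $K$-norm mechanism,
and Kaplan, Sharir and Stemmer~\cite[Section~5.2]{KSS20} use it for Tukey depth
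regions. Lemma~\ref{lem:mix} is the same device applied to $\cE_\cA$.

\paragraph{Restricted Permutations.}
Formula~\eqref{eq:size} is the classical count of rook placements on a Ferrers
board~\cite{GJW75}; see~\cite{DGH01} for background on permutations with restricted
positions. Both~\cite{GJMR22} and~\cite{WZ24} apply variants of this left-to-right
argument to their classes. The swaps are the Fisher--Yates shuffle in Durstenfeld's
form~\cite{Dur64}, with a moving right endpoint. Shortening long gaps is a variant of
folklore coordinate compression.

\end{document}
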